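# A sharp threshold for robust ℓ₁ imaging of random scatterers with a single illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many point scatterers weighted ℓ₁ minimization can image stably from one narrow band illumination of a three-dimensional window. The array is planar, has half-wavelength pitch, and may be as large as the range. The data follow the Born approximation with the exact Green's function. The scatterers are placed at random on a grid with a mesh of $H$ wavelengths and have independent uniform phases. As the wavelength $\lambda$ tends to zero, a transition occurs at $1/(\Lambda\lambda^2\log(1/\lambda))$ scatterers, where $\Lambda$ is the value of a convex problem for the X-ray transform. Below the threshold, recovery is exact and stable with high probability, provided $H$ exceeds a constant that depends on the distance to the threshold. Above it, for every fixed $H\ge1$, recovery is destroyed by a data perturbation smaller than any fixed power of $\lambda$. With the best weights, the condition is that every region hold fewer scatterers than its étendue divided by $\lambda^2\log(1/\lambda)$.

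## 1. Introduction

An array illuminates a cloud of small scatterers once, at one frequency, and records the echoes. Suppose that the array, the image window and the range all measure about $R$ wavelengths. The window then has about $R^3$ resolution cells, while the echoes have only about $R^2$ degrees of freedom. We ask how many scatterers ℓ₁ minimization can recover from such data.

Chai, Moscoso and Papanicolaou [5] proved exact recovery of $M$ scatterers when $M$ times the mutual coherence of the Green's function vectors is below $1/2$. Borcea and Kocyigit [2] refined the analysis using cumulative coherence. When the mesh is a fixed number of wavelengths the coherence does not tend to zero, so the condition of [5] allows only a bounded number of scatterers. Computations succeed far outside the range of such conditions [15].

Randomness gives better bounds. For random supports and phases, the results of Tropp [18] and of Candès and Plan [3] suggest the order $R^2/\log R$. They require a vanishing coherence and do not locate a transition. Bounds for randomly placed transducers are given in [9, 11].

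Sharp transitions were found for Gaussian matrices by Donoho and Tanner [8]. For complex Gaussian matrices with few rows, the threshold is the number of rows divided by the logarithm of the aspect ratio [13]. The Gaussian transition persists for independent entries [1] and was observed for many deterministic frames [14]. The recent criterion of [20] covers very incoherent tight frames of bounded aspect ratio. The imaging matrix is in none of these classes. It is deterministic, severely ill conditioned and of unbounded aspect ratio, and its threshold depends on where the scatterers are.

In this paper we find that threshold for Born data and random scatterers with uniform phases on a grid. Theorem 3.1 places it at $M=R^2/(\Lambda_w\log R)$, where $\Lambda_w$ depends on the geometry, the density of the cloud and the weight $w$ in the ℓ₁ norm. The recovery statement needs a mesh of sufficiently many wavelengths. The failure statement concerns stability under polynomially small noise.

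Theorem 3.2 computes $\Lambda_w$ by duality and optimizes the weight. The answer involves the étendue, the classical count of the degrees of freedom of a wave field (see [17], and [16] for its role in random clouds). The count must be made for every subregion of the window.

The recovery proof corrects a dual certificate on an exceptional set, an idea from [4]. The restricted isometry property used there is unavailable, and we control the correction through second derivatives in the phases, in the spirit of [6]. For failure we construct a ghost image with nearly the same data and a smaller norm.

Section 2 sets up the problem. Section 3 states the results and solves the variational problems. Sections 4 and 5 prove the two sides of the transition, and section 6 concludes. The wave estimates are proved in Appendix A.

## 2. Active array imaging of a random cloud

Lengths are measured in units of the range. The aperture is a bounded open rectangle $\mathcal A$ in the plane $x_3=0$. The image window is a closed box $D\subset\{y_3>0\}$ with edges parallel to the axes. Both are fixed as $\lambda\to0$. We put $R=1/\lambda$ and $\kappa=2\pi/\lambda$.

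The transducers occupy $\mathcal A\cap\frac\lambda2\mathbb Z^2$, and data have the norm $\|b\|^2=(\lambda/2)^2\sum_x|b(x)|^2$. The grid is $\mathcal Y=D\cap h\mathbb Z^3$, where $h=H\lambda$ and $H\ge1$ is fixed. In the Born approximation the data are

$$A\rho(x)=\sum_{y\in\mathcal Y}\rho_yG(x,y),\qquad G(x,y)=\frac{e^{i\kappa|x-y|}}{4\pi|x-y|},$$

where $\rho_y\in\mathbb C$ is the reflectivity times the incident field. For a smooth weight $w>0$ on $D$ we solve

$$\min\ \|\rho\|_w=\sum_yw(y)|\rho_y|\quad\text{subject to}\quad\|A\rho-b\|\le\delta.\tag{1}$$

For illumination from a point $x_s$, the choice $w(y)=4\pi|y-x_s|$ minimizes the ℓ₁ norm of the reflectivity, as in [5].

Let $n$ be a continuous, strictly positive probability density on $D$. Each grid point $y$ belongs to the support $S$ independently, with probability $Mh^3n(y)$, where

$$M=\gamma R^2/\log R\tag{2}$$

and $\gamma>0$ is fixed. The true vector is $\rho^0_j=r_js_j$ for $j\in S$. The $r_j$ are deterministic and lie in a fixed interval $[r_-,r_+]\subset(0,\infty)$. The $s_j$ are uniform on the unit circle, independent of each other and of $S$. "With high probability" means with probability tending to one as $\lambda\to0$.

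We next introduce rays. Let $\mathbb S$ be the unit sphere, let $\Omega(y)\subset\mathbb S$ be the set of directions from $y$ to $\mathcal A$, and let $\mathcal U=\{(y,\theta):y\in D,\ \theta\in\Omega(y)\}$. The X-ray transform is

$$Xf(y,\theta)=\int_{\mathbb R}f(y+t\theta,\theta)\,dt,$$

with functions on $D$ extended by zero. The measure $dl$ on lines is defined by $dy\,d\theta=dt\,dl$. It follows that $\int_{\mathcal U}f\,Xg=\int_{\mathcal U}g\,Xf$. The *étendue* $\mathcal E(E)$ of a Borel set $E\subset D$ is the measure of the lines through $\mathcal A$ that meet $E$ in positive length.

An *apodization* is a smooth function $a\ge0$, compactly supported in $\{y_3>0,\ \theta\in\Omega(y)\}$, whose gain $[a](y)=\int a(y,\theta)d\theta$ is positive on $D$.

A *beam family* consists of functions $u_y(\theta)=g(y,\theta)e^{i\kappa\theta\cdot y}$, $y\in D$. The $g(y,\cdot)$ must be uniformly bounded in $C^\infty(\mathbb S)$ and supported in a fixed compact part of the open lower hemisphere. We write $\langle u,v\rangle=\int_{\mathbb S}\bar uv$.

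Constants $C,c$ may depend on the fixed data and on the auxiliary functions we choose, but not on $\lambda$. Outside section 5 they do not depend on $H$ unless written $C_H$. Terms $o(1)$ and $O(\lambda^\infty)$ are taken at fixed $H$. The next three propositions are proved in Appendix A.

**Proposition 2.1.** *For beam families $u,v$ and $f\in L^2(\mathbb S)$:*

*(a) $|\langle u_y,v_{y'}\rangle|\le C\min(1,\lambda/|y-y'|)$.*

*(b) The sum of $|\langle u_y,f\rangle|^2$ over the grid points in a ball of radius $r$ is at most $C(1+rR)\|f\|^2$.*

*(c) At most $C\|f\|^6\tau^{-6}$ grid points satisfy $|\langle u_y,f\rangle|\ge\tau$.*

**Proposition 2.2.** *For $g\in C_c^\infty(\mathbb R^3\times\mathbb S)$ and every $m$,*

$$R^2\iint g(v,\theta')e^{i\kappa(\theta'-\theta)\cdot v}dv\,d\theta'=\int g(t\theta,\theta)dt+\sum_{1\le k<m}\lambda^kL_kg(\theta)+O(\lambda^m).\tag{3}$$

*Here $L_kg$ is smooth, linear in $g$, and supported in the projection of $\operatorname{supp}g$ on $\mathbb S$. For $g\in C_c^\infty(\mathbb R^3\times\mathbb S\times\mathbb S)$ and $y,y'\in D$,*

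$$R^2h^3\sum_{v\in h\mathbb Z^3}\iint g(v,\theta,\theta')e^{i\kappa\theta'\cdot(v-y')-i\kappa\theta\cdot(v-y)}d\theta'd\theta=\iint g(y'+t\theta,\theta,\theta)e^{i\kappa\theta\cdot(y-y')}dt\,d\theta+o(1).\tag{4}$$

*The errors are uniform in $\theta,y,y'$ and for $g$ in bounded sets.*

Write $\hat\rho(\xi)=\sum_y\rho_ye^{-i\xi\cdot y}$. Fix a smooth cutoff $\beta$ supported in the open lower hemisphere and equal to one near the closure of $\bigcup_{y\in D}\Omega(y)$.

**Proposition 2.3.** *Let $x\in\mathcal A$, $y\in D$ and $\epsilon>0$. Suppose that $\chi$ vanishes on the upper hemisphere, equals one in a neighbourhood of fixed size of the direction of $x-y$, and has $k$th derivatives $O(R^{(1-\epsilon)k})$ for all $k\ge0$. Then*

$$G(x,y)=\frac{i\kappa}{8\pi^2}\int\chi(\theta)e^{i\kappa\theta\cdot(x-y)}d\theta+O(\lambda^\infty).\tag{5}$$

*In particular,*

$$A\rho(x)=\frac{i\kappa}{8\pi^2}\int\beta(\theta)\hat\rho(\kappa\theta)e^{i\kappa\theta\cdot x}d\theta+O(\lambda^\infty)\|\rho\|_1.\tag{6}$$

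*If $a$ is an apodization and $\varphi=\sum_{j\in\mathcal Y}d_j\,a(j,\theta)e^{i\kappa\theta\cdot j}$, then*

$$\Big|\int\varphi(\theta)\hat\rho(\kappa\theta)d\theta\Big|\le4\pi\|\varphi\|\,\|A\rho\|+O(\lambda^\infty)\|d\|_1\|\rho\|_1.\tag{7}$$

## 3. The capacity of ℓ₁ norm minimization

For an apodization $a$ define

$$V_a(y)=\int_{\Omega(y)}X(na^2)(y,\theta)\,d\theta=\int_D\frac{n(y')\,a(y',\theta_{yy'})^2}{|y-y'|^2}dy',\tag{8}$$

where $\theta_{yy'}$ is the downward direction of the line through $y$ and $y'$. This function is continuous. Put

$$\Lambda_w=\inf_{a:\,[a]=w\text{ on }D}\ \max_D\frac{V_a}{w^2}.$$

**Theorem 3.1.** *In the model of section 2 the following hold.*

*(i) If $\gamma\Lambda_w<1$, there is $H_0=H_0(\gamma,w,n,\mathcal A,D)$ such that for every fixed $H\ge H_0$ the following is true with high probability. For all $\delta\ge0$ and all $b$ with $\|b-A\rho^0\|\le\delta$, every solution $\rho^\star$ of (1) satisfies*

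$$\|\rho^\star_{S^c}\|_1+\|\rho^\star-\rho^0\|_2\le C\sqrt M\,\delta.$$

*In particular, $\rho^0$ is the unique solution when $\delta=0$.*

*(ii) If $\gamma\Lambda_w>1$, there is $c>0$ such that for all fixed $H\ge1$ and $m$, with high probability some $\rho'\in\mathbb C^{\mathcal Y}$ satisfies*

$$\|A\rho'-A\rho^0\|\le\lambda^m,\qquad\|\rho'\|_w\le\|\rho^0\|_w-cM.$$

*Hence, whenever $\|b-A\rho^0\|\le\delta-\lambda^m$, every solution of (1) has $\|\rho^\star-\rho^0\|_w\ge cM$.*

For a function $\nu\ge0$ on $D$ let

$$\mathcal H_\nu(y)=\Big(\int_{\Omega(y)}\frac{d\theta}{X\nu(y,\theta)}\Big)^{-1},$$

with the value zero if the integral diverges. Write $n(E)=\int_En$.

**Theorem 3.2.** *We have*

$$\Lambda_w=\sup_\nu\frac{\int_Dnw^2\mathcal H_\nu}{\int_Dw^2\nu},\qquad\inf_w\Lambda_w=\sup_E\frac{n(E)}{\mathcal E(E)}.\tag{9}$$

*The suprema are over nonzero $\nu\ge0$ in $C_c^\infty(\operatorname{int}D)$ and over Borel sets $E\subset D$ of positive volume.*

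**Proof:** By the symmetry of $X$ and the Cauchy–Schwarz inequality,

$$\int_D\nu V_a=\int_{\mathcal U}na^2X\nu\ge\int_Dnw^2\mathcal H_\nu.\tag{10}$$

So $\Lambda_w$ is at least the first supremum.

Conversely, the continuous functions that majorize some $V_a$ with $[a]=w$ form a convex set. It is disjoint from the open convex set $\{f<\Lambda_ww^2\}$. Separating the two gives a probability measure $\nu_0$ on $D$ with $\int V_a\,d\nu_0\ge\Lambda_w\int w^2d\nu_0$ for all such $a$.

We must smooth $\nu_0$ without changing the aperture. The projective involution $J(y)=(y_1,y_2,1)/y_3$ maps $D$ to a convex body and maps the lines through a point $x\in\mathcal A$ to parallel lines. Let $u$ be random, with a smooth density compactly supported in $\operatorname{int}J(D)$, and set

$$P_u(y)=J\big((1-\tau)J(y)+\tau u\big).$$

This map sends $D$ into its interior and lines through $x$ to lines through $x$. It tends to the identity in $C^1$ as $\tau\to0$. If $y$ has law $\nu_0$, then $P_u(y)$ has a density $\nu\in C_c^\infty(\operatorname{int}D)$.

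Label directions by the point $x\in\mathcal A$ they hit, so that $d\theta=y_3|x-y|^{-3}dx$. Given $a$ with $[a]=w$, put $\tilde a(y,x)=\mathbb E_ua(P_uy,x)$ for $y$ near $D$. Jensen's inequality and a change of variable along each line give

$$[\tilde a]=(1+o(1))w,\qquad V_{\tilde a}(y)\le(1+o(1))\,\mathbb E_uV_a(P_uy)$$

as $\tau\to0$, uniformly in $a$ and $y$. Normalizing $\tilde a$ and testing against $\nu_0$, we get $\int\nu V_a\ge(1-o(1))\Lambda_w\int w^2\nu$ for all $a$ with $[a]=w$.

Now take $a$ proportional, at each $y$, to $\chi(x)/(X\nu+\varsigma)$, where $\chi\in C_c^\infty(\mathcal A)$. As $\chi\uparrow1$ and $\varsigma\downarrow0$, the left side of (10) tends to the right side. This proves the first identity.

For the second, suppose $[a]=w$ and $V_a\le\Lambda w^2$. Cauchy–Schwarz gives $w^2\le V_a\int a^2/X(na^2)\,d\theta$ in the interior of $D$, with $0/0=0$. Therefore

$$n(E)\le\Lambda\int_E\int_{\Omega(y)}\frac{na^2}{X(na^2)}d\theta\,dy=\Lambda\int\frac{X(1_Ena^2)}{X(na^2)}dl\le\Lambda\,\mathcal E(E).$$

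Finally let $\Lambda=\inf_w\Lambda_w$, which is positive by what we just proved. Pairs $(w,a)$ with $[a]=w$ are parametrized by the apodization $\tilde a=wa$. In this variable $w^2=[\tilde a]$ is linear and $a^2=\tilde a^2/[\tilde a]$ is convex. The function $V_a-\Lambda w^2$ is never negative throughout $D$. So separation gives a single probability measure $\nu$ with $\int V_a\,d\nu\ge\Lambda\int w^2d\nu$ for all pairs.

Take $a=w\chi(x)/\int\chi\,d\theta$ with $0\le\chi\in C_c^\infty(\mathcal A)$ fixed, and let $w$ vary. By (8), $\nu$ is dominated by an integrable function. It therefore has a density, and

$$\Lambda\nu(y)\le n(y)\,\frac{\int\chi^2X\nu\,d\theta}{(\int\chi\,d\theta)^2}\quad\text{for almost every }y.$$

For almost every $y$, $X\nu(y,\cdot)$ is integrable. Using a countable dense set of $\chi$ and dominated convergence, the inequality extends to all bounded measurable $\chi\ge0$. The choice $\chi=1/(X\nu+\varsigma)$, $\varsigma\downarrow0$, yields $\Lambda\nu\le n\mathcal H_\nu$. With $E=\{\nu>0\}$ we conclude that

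$$n(E)\ge\Lambda\int_E\int_{\Omega(y)}\frac{\nu}{X\nu}\,d\theta\,dy=\Lambda\,\mathcal E(E).\qquad\square$$

**Remark 3.3.** With optimized weights, the threshold is the largest $M$ for which

$$M\,n(E)\le\frac{\mathcal E(E)}{\lambda^2\log(1/\lambda)}\quad\text{for every }E\subset D.$$

This is a marriage condition between scatterers and rays. Each scatterer needs $\log(1/\lambda)$ of the degrees of freedom that pass through it.

**Remark 3.4.** The mean square norm of the data is of order $M$. So part (i) bounds the ℓ₁ mass of the ghosts, relative to that of the scatterers, by a constant times the relative noise level.

## 4. Exact recovery below the threshold

We focus one beam on each scatterer. The side lobes form a speckle pattern of relative variance $\gamma V_a/(w^2\log R)$. Below the threshold, its peaks violate the optimality condition at fewer than $R^{2-\epsilon}$ grid points. We cancel these peaks with a second set of beams and show that no new ones appear.

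We use three probabilistic inequalities. The first is the matrix Chernoff bound [19, Theorem 1.1]. If $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le L$ and $\|\sum\mathbb EX_i\|\le\mu\le t$, then

$$\mathbb P\big(\|\textstyle\sum X_i\|\ge t\big)\le d\,(e\mu/t)^{t/L}.\tag{11}$$

Second, if a matrix $Z$ has $k$ rows, $\|Z\|\le\sigma$ and $0<\epsilon<1$, then

$$\mathbb P(|Zs|^2\ge u)\le\epsilon^{-k}e^{-(1-\epsilon)u/\sigma^2}.\tag{12}$$

Indeed, $\mathbb Ee^{2\operatorname{Re}\zeta s_j}\le e^{|\zeta|^2}$. Writing $e^{t|Zs|^2}$ as a Gaussian average of exponentials of linear forms gives $\mathbb Ee^{t|Zs|^2}\le(1-t\sigma^2)^{-k}$.

Third, let $\partial_j$ be the derivative in the argument of $s_j$. For a smooth vector-valued $\Phi(s)$ and $m\ge2$ a power of two,

$$\|\Phi\|_{L^m}\le|\mathbb E\Phi|+m\|\nabla\Phi\|_{L^m}.\tag{13}$$

For $m=2$ this follows from the Poincaré inequality on the torus. Applying that inequality to $|\Phi|^{m/2}$ gives $\|\Phi\|_{L^m}\le\|\Phi\|_{L^{m/2}}+\frac m2\|\nabla\Phi\|_{L^m}$, and we iterate.

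### 4.1. The random support

Given $0<\epsilon\le1/12$, call two distinct lattice points *neighbours* if their distance is at most $\lambda R^\epsilon$, and *far* otherwise.

**Lemma 4.1.** *Fix $H\ge1$ and beam families $u,v$. With high probability:*

*(a) $|S|\le2M$, each $y\in\mathcal Y$ has at most ten neighbours in $S$, and $\sum_{j\in S\text{ far from }y}\lambda^2|y-j|^{-2}\le C/\log R$.*

*(b) The off-diagonal part of $(\langle u_y,v_j\rangle)_{y,j\in S}$ has norm at most $C/H$. In particular, the Gram matrix of $(v_j)_{j\in S}$ has norm at most $C$.*

**Proof:** A site has at most $CR^{3\epsilon}$ neighbours, each occupied with probability at most $C_H/(R\log R)$. A union bound gives the claim on neighbours. The sum in (a) has mean at most $CM\lambda^2$ and terms at most $R^{-2\epsilon}$. By Bernstein's inequality, the other claims in (a) fail with probability $O(\lambda^\infty)$.

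For (b), neighbouring pairs contribute norm at most $C/H$, by (a) and Proposition 2.1(a). Let $F$ be the $\mathcal Y\times\mathcal Y$ matrix of the far entries. We combine decoupling with (11), as in [7]. Let $S'$ be an independent copy of $S$. Since $F$ has zero diagonal, averaging over random splittings of $\mathcal Y$ into two parts gives $\mathbb E\|F_{SS}\|\le4\mathbb E\|F_{SS'}\|$.

Apply (11) to $\sum_{j\in S'}v_jv_j^*$. Here $d\le CR^3$, $L=C$, and $\mu=C_H/\log R$ by Proposition 2.1(b). Except with probability $O(\lambda^\infty)$, its norm is at most $\log R/\sqrt{\log\log R}$. The entries omitted from $F$ form a matrix of norm at most $CR^{3\epsilon}$, so Proposition 2.1(b) gives

$$\|F_{\mathcal YS'}\|^2\le CR\log R/\sqrt{\log\log R}.$$

Condition on $S'$ and apply (11) to the outer products of the rows of $F_{\mathcal YS'}$ selected by $S$. Now $L=C/\log R$ by (a), and $\mu=C_H/\sqrt{\log\log R}\to0$. For each fixed $t>0$ the resulting bound is $O(\lambda^\infty)$. Since $\|F\|\le CR^3$, it follows that $\mathbb E\|F_{SS'}\|\to0$. The Gram bound is the case $u=v$. $\square$

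### 4.2. The speckle and its peaks

Assume $\gamma\Lambda_w<1$. Choose $a$ with $[a]=w$ and $\epsilon\le1/12$ such that $\gamma\max V_a/w^2<1-10\epsilon$. Fix a power of two $m\ge32/\epsilon$. Define

$$\varphi_j=a(j,\theta)e^{i\kappa\theta\cdot j},\qquad\psi_y=\frac{\beta(\theta)}{w(y)}e^{i\kappa\theta\cdot y},\qquad B_{yj}=\langle\psi_y,\varphi_j\rangle=\frac1{w(y)}\int a(j,\theta)e^{i\kappa\theta\cdot(j-y)}d\theta.$$

Then $B=I+N+F$, where $N$ holds the entries of neighbouring pairs and $F$ those of far pairs. Let $Z=F_{\mathcal YS}$, with rows $Z_y$.

**Lemma 4.2.** *If $H$ is large enough, then with high probability every submatrix formed by at most $m$ rows of $Z$ has squared norm at most $(1-9\epsilon)/\log R$.*

**Proof:** Choose $\tilde n\in C_c^\infty(\mathbb R^3)$ with $\tilde n\ge n1_D$, such that $\gamma\max V_a/w^2<1-10\epsilon$ still holds with $\tilde n$ in (8). This is possible because the kernel in (8) is uniformly integrable. Extend $B_{yj}$ and $F_{yj}$ to $j\in h\mathbb Z^3$ by the integral above. In the semidefinite order,

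$$\mathbb EZZ^*\le Mh^3\sum_{j\in h\mathbb Z^3}\tilde n(j)F_{\cdot j}F_{\cdot j}^*.$$

Replacing $F$ by $B$ changes each entry on the right by $O(C_HR^{3\epsilon-1})$. By (4), the $(y',y)$ entry is therefore

$$\frac{\gamma}{w(y)w(y')\log R}\Big(\int X(\tilde na^2)(y',\theta)e^{i\kappa\theta\cdot(y-y')}d\theta+o(1)\Big).$$

On the diagonal this is at most $(1-10\epsilon)/\log R$. Off the diagonal it is at most $C/(H\log R)$ in modulus, by stationary phase.

Each entry of $ZZ^*$ is a sum of independent terms of size at most $CR^{-2\epsilon}$, with total variance at most $CR^{-2\epsilon}$. By Bernstein's inequality, all entries are within $R^{-\epsilon/2}$ of their means with high probability. Gershgorin's theorem finishes the proof when $Cm/H<\epsilon$. $\square$

From now on we fix $S$ as in these two lemmas, applied to the families $\psi$ and $\varphi$. Only the phases remain random. Proposition 2.1(b) and Lemma 4.1(b) give $\|Z\|^2\le CR$.

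Let $z=Zs$ and let $U=\{y\notin S:|z_y|>1-3\epsilon\}$ be the set of peaks. By (12), $\max|z_y|\le3$ with probability $1-O(R^{-6})$, and

$$\mathbb P(\mathcal T\subset U)\le CR^{-(1+\epsilon)|\mathcal T|}\quad\text{if }|\mathcal T|\le m.\tag{14}$$

Expanding the $m$th power, we deduce for deterministic $p_y\ge0$ that

$$\Big\|\sum_{y\in U}p_y\Big\|_{L^m}\le C\big(\|p\|_\infty+R^{-1-\epsilon}\|p\|_1\big).\tag{15}$$

Let $\phi$ be smooth and nondecreasing, zero below $1-3\epsilon$ and one above $1-2\epsilon$. Set $\eta_y=z_y\phi(|z_y|)$ off $S$ and $\eta_y=0$ on $S$. Then $|z_y-\eta_y|\le1-2\epsilon$ off $S$. The next lemma is the central estimate.

**Lemma 4.3.** *Let $f\in\mathbb C^{\mathcal Y}$ be independent of the phases. Assume that $\|f\|_2^2\le CR$ and that at most $CR^{6\epsilon}$ entries exceed $R^{-\epsilon}$ in modulus. With probability $1-O(R^{-4})$,*

$$\Big|\sum_yf_y\eta_y\Big|\le30\|f\|_\infty+R^{-\epsilon/8}.$$

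**Proof:** By (14), the probability that ten of the large entries lie in $U$ is at most $C(R^{6\epsilon-1})^{10}\le CR^{-5}$. The large entries thus account for the first term, and we may assume $\|f\|_\infty\le R^{-\epsilon}$.

The sum $\Phi=\sum f_y\eta_y$ is odd in $s$, so $\mathbb E\Phi=0$. By the chain rule, $|\nabla\Phi|$ is at most the sum of the norms of two vectors of the form

$$\Xi=\sum_{y\notin S}f'_y\,\omega(z_y)Z_y.$$

Here $|f'_y|=|f_y|$, and $\omega$ is smooth and bounded, has bounded gradient, and vanishes for $|z|\le1-3\epsilon$. By (14),

$$|\mathbb E\Xi|\le C\|Z\|R^{-1-\epsilon}\|f\|_2\le CR^{-\epsilon}.$$

Differentiating again produces combinations of $Z_y\otimes Z_y$ and of $Z_y\otimes\bar Z_y$. In both cases the inner products have modulus $|(ZZ^*)_{yy'}|^2$. Hence

$$|\nabla\Xi|^2\le C\sum_{y,y'\in U}|f_y||f_{y'}||(ZZ^*)_{yy'}|^2\le C\Big(\sum_{y\in U}|f_y|^2\Big)\max_y\sum_{y'\in U}|(ZZ^*)_{yy'}|^2.$$

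By (15), the first factor has $L^m$ norm at most $CR^{-\epsilon}$. For each $y$ we have $\sum_{y'}|(ZZ^*)_{yy'}|^2\le\|Z\|^2|Z_y|^2\le CR$. So each sum under the maximum has bounded $L^m$ norm, and the maximum has $L^m$ norm at most $CR^{3/m}$.

Thus $\|\nabla\Xi\|_{L^m}\le CR^{-\epsilon/4}$. Two applications of (13) give $\|\Phi\|_{L^m}\le CR^{-\epsilon/4}$. Markov's inequality concludes the proof, since $m\epsilon/8\ge4$. $\square$

### 4.3. Proof of Theorem 3.1(i)

By Lemma 4.1, $\|B_{SS}^{-1}-I\|\le C/H$ for large $H$. Define $d=-\eta$ off $S$, and

$$d_S=B_{SS}^{-1}(s+B_{S\mathcal Y}\eta),\qquad q=Bd,\qquad\varphi=\sum_jd_j\varphi_j.$$

Then $q=s$ on $S$. For $y\notin S$, put $W_y=B_{yS}B_{SS}^{-1}$ and $f_{y'}=B_{yy'}-\delta_{yy'}-W_yB_{Sy'}$. We have

$$q_y=(z_y-\eta_y)+(W_y-Z_y)s-\sum_{y'\notin S}f_{y'}\eta_{y'}.\tag{16}$$

To bound the second term, let $Y=N_{yS}(I+N_{SS})^{-1}$. By Lemma 4.1(a) and a Neumann series, $\|Y\|_1\le C/H$. The resolvent identity gives

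$$W_y-Z_y=Y+\big[Z_y(B_{SS}^{-1}-I)-YF_{SS}B_{SS}^{-1}\big].$$

The rows of $F_{SS}$ are rows of $Z$, so the bracket has ℓ₂ norm at most $C/(H\sqrt{\log R})$. By (12), with high probability $|(W_y-Z_y)s|\le C/H$ for all $y\notin S$.

For the third term, Lemma 4.1(a) shows that $B_{yS}$ and $B_{Sy'}$ have norm at most $C/H$ when $y,y'\notin S$ and $\lambda$ is small. Hence $|f_{y'}|\le C/H$ off $S$. Moreover,

$$f_{y'}+\delta_{yy'}=\langle v,\varphi_{y'}\rangle,\qquad v=\psi_y-\sum_{j\in S}\bar W_{yj}\psi_j,\qquad\|v\|\le C.$$

By Proposition 2.1(b) and (c), Lemma 4.3 applies to $f1_{S^c}$. We take a union bound over $y$ and then choose $H_0$ large. With high probability, (16) gives

$$|q_y|\le1-2\epsilon+C/H+R^{-\epsilon/8}\le1-\epsilon\qquad(y\notin S).$$

Next we bound $\|\varphi\|$. Let $\varphi^\eta=\sum\eta_y\varphi_y$. Lemma 4.3 gives $|\langle\varphi_y,\varphi^\eta\rangle|\le C$ for all $y$. Since $\mathbb E|U|\le CR^{2-\epsilon}$, with high probability

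$$\|\varphi^\eta\|^2\le C\|\eta\|_1\le C|U|\le M.$$

Lemma 4.1(b) now gives $\|d_S\|_2\le C\sqrt M$ and $\|\varphi\|\le C\sqrt M$.

Apply this construction to $\bar s$, which has the same law as $s$. Let $e=\rho^\star-\rho^0$, so that $\|Ae\|\le2\delta$. Minimality gives

$$0\ge\|\rho^\star\|_w-\|\rho^0\|_w\ge\operatorname{Re}\sum_yw(y)q_ye_y+\epsilon\|e_{S^c}\|_w.$$

The sum equals $\int\varphi(\theta)\hat e(\kappa\theta)d\theta$. By (7),

$$\|e_{S^c}\|_1\le C\sqrt M\delta+O(\lambda^\infty)\|e\|_1.$$

If $e_S\ne0$, use (7) again with the coefficients $B_{SS}^{-1}\bar e_S/\|e_S\|_2$, supported on $S$. The corresponding $\varphi$ has bounded norm, so

$$\|e_S\|_2\le C\delta+C\|e_{S^c}\|_1+O(\lambda^\infty)\|e\|_1.$$

The remainders are absorbed because $\|e\|_1\le\|e_{S^c}\|_1+\sqrt{2M}\|e_S\|_2$. $\square$

## 5. Loss of stability above the threshold

We now prove Theorem 3.1(ii). We first replace part of each scatterer by a diffuse source with the same data. We then keep only the highest peaks of the total diffuse source, suitably amplified. This reduces the ℓ₁ norm and barely changes the data. Constants $C$ in this section may depend on $H$ and $m$.

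Assume $\gamma\Lambda_w>1$. By (9), there are $\nu$ and a closed box $D_1\subset\operatorname{int}D$ with $\gamma\int_{D_1}nw^2\mathcal H_\nu>\int w^2\nu$. Adding a small bump, we may assume $\nu>0$ on $D_1$.

Let $\chi(y,\theta)\in[0,1]$ be smooth, equal to one near $\overline{\mathcal U}$, and supported where $\beta=1$. On $D_1$ define

$$\mathcal H=\Big(\int\frac{\chi^2}{X\nu}d\theta\Big)^{-1},\qquad\alpha=w\mathcal H,\qquad Q=\int_{D_1}nw^2\mathcal H.$$

Taking $\chi$ close to $1_{\mathcal U}$ and $\epsilon\le1/12$ small, we have

$$(1-3\epsilon)\gamma Q>\int w^2\nu.\tag{17}$$

Let $S_1=S\cap D_1$, and let $\rho^\flat$ equal $\alpha(j)s_j$ on $S_1$ and zero elsewhere. By the law of large numbers, with high probability

$$\|\rho^\flat\|_w=\sum_{j\in S_1}\alpha(j)^2/\mathcal H(j)=M(Q+o(1)).\tag{18}$$

We condition on such an $S$, for which Lemma 4.1 also holds for the beams used below.

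### 5.1. Diffuse sources with the same data

For $j\in D_1$ let

$$f_j(y)=R^2h^3\nu(y)\int a(j,\theta)e^{i\kappa\theta\cdot(y-j)}d\theta,\qquad a=\frac{\chi}{X\nu}+\sum_{k=1}^{m+2}\lambda^ka_k.$$

Let $\mathcal F_j$ be the Fourier transform of $h^{-3}f_j$ on $\mathbb R^3$. Since $X\nu(j,\cdot)\ge c$, expansion (3) lets us choose smooth $a_k$ recursively, supported in $\operatorname{supp}\chi$, such that

$$\mathcal F_j(\kappa\theta)=\chi(j,\theta)e^{-i\kappa\theta\cdot j}+O(\lambda^{m+3}).\tag{19}$$

The rapid decay of the transform of $\nu$ gives $|\mathcal F_j(\xi)|\le C_k(1+||\xi|-\kappa|)^{-k}$ for all $k$.

Restrict $f_j$ to the grid. By Poisson summation, $\hat f_j=\sum_{k\in\Gamma}\mathcal F_j(\cdot+k)$ with $\Gamma=(2\pi/h)\mathbb Z^3$. So $|\hat f_j|\le C$. Also, $\hat f_j$ satisfies (19) on the sphere $\Sigma=\{|\xi|=\kappa\}$ outside the Bragg set

$$\mathcal B=\{\xi\in\Sigma:\ ||\xi+k|-\kappa|\le R^\epsilon\text{ for some }k\in\Gamma\setminus\{0\}\}.$$

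This set lies in boundedly many slabs of width $CR^\epsilon$. Its $R^\epsilon$-neighbourhood therefore has volume at most $CR^{1+2\epsilon}$.

For $\mathcal K=\Sigma$ or $\mathcal B$, choose a $\Gamma$-periodic symbol $\pi_{\mathcal K}$ with values in $[0,1]$. It is to equal one on $\mathcal K$, vanish at distance more than $R^\epsilon$ from $\mathcal K+\Gamma$, and have $k$th derivatives $O(R^{-\epsilon k})$. A mollified indicator function will do. The associated convolution $\Pi_{\mathcal K}$ on $h\mathbb Z^3$ has kernel $O((R^\epsilon|y|)^{-k})$ for every $k$.

Put $f=\sum_{j\in S_1}\alpha(j)s_jf_j$. For any grid vector $g$ supported in $\operatorname{supp}\nu$ with $\|g\|_1\le R^C$, define

$$\rho^\sharp=1_D\big[g+\Pi_\Sigma(f-g)+\Pi_{\mathcal B}(\rho^\flat-f)\big].\tag{20}$$

The factor $1_D$ removes ℓ₁ mass $O(\lambda^\infty)$. Hence

$$\hat\rho^\sharp(\kappa\theta)=\sum_{j\in S_1}\alpha(j)s_je^{-i\kappa\theta\cdot j}\big[\chi(j,\theta)+\pi_{\mathcal B}(\kappa\theta)(1-\chi(j,\theta))\big]+O(M\lambda^{m+3}).$$

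The product of $\beta$ and the last bracket is an admissible cutoff in (5). By (6), for small $\lambda$ and all phases,

$$\|A\rho^\sharp-A\rho^\flat\|\le\lambda^m.\tag{21}$$

Parseval's identity gives $\mathbb E\|\Pi_{\mathcal B}(\rho^\flat-f)\|_2^2\le CMh^3R^{1+2\epsilon}\le CR^{2\epsilon}$. So the last term of (20) has expected ℓ₁ norm $O(R^{3/2+\epsilon})=o(M)$ on $\mathcal Y$.

### 5.2. Keeping the peaks

Let $\sigma_y^2=\mathbb E|f(y)|^2$. By (4) and (18),

$$\sum_{y:\,\nu(y)>0}\frac{\sigma_y^2}{h^3\nu(y)}=R^2\sum_{j\in S_1}\alpha(j)^2\Big(\int|a|^2X\nu\,d\theta+o(1)\Big)=R^2M(Q+o(1)).$$

In particular $\sum\sigma_y^2\le CR$. Put $T^2=(1-3\epsilon)\log R$. Cauchy–Schwarz, (2) and (17) give

$$\frac1T\sum_yw(y)\sigma_y\le(1+o(1))\,M\Big(\frac{Q\int w^2\nu}{(1-3\epsilon)\gamma}\Big)^{1/2}\le(1-c)MQ,\tag{22}$$

with $c$ independent of $H$ and $m$.

Call $y$ *good* if $\sigma_y\ge1/(R\log^2R)$ and $\operatorname{dist}(y,S)>\lambda R^\epsilon$. At the other points set $g_y=f(y)$. Their expected cost is at most

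$$CR^2/\log^2R+C(MR^{3\epsilon}\cdot R)^{1/2}=o(M).$$

At a good point write $z_y=f(y)/\sigma_y=\sum_jZ_{yj}s_j$. The rows of this new matrix $Z$ have unit norm. Up to a factor $O(\log^2R)$ depending only on $y$, its entries are inner products of two beam families. Proposition 2.1(a) gives $|Z_{yj}|\le R^{-\epsilon+o(1)}$. Proposition 2.1(b) and Lemma 4.1(b), summed over dyadic distances, give

$$\sum_{y'\text{ good}}\min(1,\lambda/|y-y'|)\,|(ZZ^*)_{yy'}|^2\le R^{o(1)}.\tag{23}$$

We need Kolmogorov's lower bound [12, Lemma 8.1]. It states that a sum of independent centered real variables, bounded by $\varsigma$ and of total variance $1/2$, exceeds $t$ with probability at least $e^{-(1+o(1))t^2}$ as $t\to\infty$ and $t\varsigma\to0$. Together with (12), it gives uniformly over good $y$

$$R^{-1+3\epsilon-o(1)}\le\mathbb P(|z_y|>T+1)\le\mathbb P(|z_y|\ge T-2)\le R^{-1+3\epsilon+o(1)}.\tag{24}$$

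Let $\phi$ be smooth and nondecreasing, zero below $0$ and one above $1$. At good points define

$$k_y=\mathbb E|z_y|^2\phi(|z_y|-T),\qquad g_y=\sigma_yz_y\,\phi(|z_y|-T)/k_y.$$

Then $\|g\|_1\le R^C$ and $\mathbb E|g_y|\le\sigma_y/T$. By (22), $\mathbb E\|g\|_w\le(1-c)MQ+o(M)$. It remains to bound the middle term of (20).

**Lemma 5.1.** $\mathbb E\|\Pi_\Sigma(f-g)\|_2^2\le R^{1-2\epsilon+o(1)}$.

**Proof:** Let $e=f-g$ and introduce the quadratic form

$$\mathcal Q(e)=\Big(\frac h{2\pi}\Big)^3\int_{||\xi|-\kappa|\le R^\epsilon}|\hat e(\xi)|^2d\xi.$$

By Parseval, $\|\Pi_\Sigma e\|_2^2\le\mathcal Q(e)\le C\|e\|_2^2$. Integration over spheres shows that the matrix entries of $\mathcal Q$ are at most $CR^{\epsilon-1}\min(1,\lambda/|y-y'|)$ in modulus.

The vector $e$ is supported on good points. There $e_y=\sigma_y\Delta_y(z_y)$, with $\Delta_y(\zeta)=\zeta-\zeta\phi(|\zeta|-T)/k_y$. Let $L_y$ be the largest modulus of a second derivative of $\Delta_y$ on the disc $|\zeta-z_y|\le2$. Then $L_y\le CTk_y^{-1}1_{|z_y|\ge T-2}$, and (24) gives

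$$\mathbb EL_y\le R^{o(1)},\qquad\mathbb EL_y^2\le R^{1-3\epsilon+o(1)}.$$

Expand $e$ in a Fourier series in the phases. Since $e(\zeta s)=\zeta e(s)$ for $|\zeta|=1$, each monomial is either some $s_j$ or involves at least two phases. Consequently

$$\mathbb E\mathcal Q(e)\le\sum_j\mathcal Q(\mathbb E\bar s_je)+\sum_{j\ne l}\mathbb E\mathcal Q(\partial_j\partial_le).\tag{25}$$

Taylor expansion about $z_y-Z_{yj}s_j$, which is independent of $s_j$, gives

$$\mathbb E\bar s_j\Delta_y(z_y)=Z_{yj}\,\mathbb E\partial_\zeta\Delta_y(z_y)+O(|Z_{yj}|^2\mathbb EL_y).$$

Multiply by $\bar Z_{yj}$ and sum over $j$. The left side becomes $\mathbb E\bar z_y\Delta_y(z_y)$, which is zero by the choice of $k_y$. Thus $|\mathbb E\partial_\zeta\Delta_y(z_y)|\le R^{-\epsilon+o(1)}$, and

$$|\mathbb E\bar s_je_y|\le R^{-\epsilon+o(1)}\sigma_y|Z_{yj}|.$$

So the first sum in (25) is at most $R^{-2\epsilon+o(1)}\sum\sigma_y^2\le R^{1-2\epsilon+o(1)}$.

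For $j\ne l$, the derivative $\partial_j\partial_le_y$ is a sum of four terms. Up to a unimodular factor independent of $y$, each is the product of $\sigma_y$, a second derivative of $\Delta_y$, one of $Z_{yj},\bar Z_{yj}$, and one of $Z_{yl},\bar Z_{yl}$. Treat the four separately and extend each sum to all pairs $(j,l)$. Then

$$\sum_{j\ne l}\mathcal Q(\partial_j\partial_le)\le CR^{\epsilon-1}\sum_{y,y'}\min\Big(1,\frac\lambda{|y-y'|}\Big)|(ZZ^*)_{yy'}|^2\,\sigma_yL_y\,\sigma_{y'}L_{y'}.$$

By (23) and Schur's test, this is at most $R^{\epsilon-1+o(1)}\sum\sigma_y^2L_y^2$. Its expectation is at most $R^{1-2\epsilon+o(1)}$. $\square$

### 5.3. Proof of Theorem 3.1(ii)

By Lemma 5.1 and $|\mathcal Y|\le CR^3$, the middle term of (20) has expected ℓ₁ norm at most $R^{2-\epsilon+o(1)}=o(M)$. In view of (21), the quantity

$$\mathcal N(s)=\min\{\|\rho\|_w:\|A\rho-A\rho^\flat\|\le\lambda^m\}$$

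has mean at most $(1-c)MQ+o(M)$.

Changing one phase changes $\mathcal N$ by at most $C$, since the change in $\rho^\flat$ can be added to a minimizer. By the Efron–Stein inequality its variance is $O(M)$. So by (18), with high probability a minimizer $\rho$ has $\|\rho\|_w\le\|\rho^\flat\|_w-cMQ/2$.

Let $\tau=\min(1,r_-/\max\alpha)$ and $\rho'=\rho^0+\tau(\rho-\rho^\flat)$. Then $\|A\rho'-A\rho^0\|\le\lambda^m$. Since $\rho^\flat$ and $\rho^0$ have the same phases on $S_1$,

$$\|\rho'\|_w\le\|\rho^0\|_w-\tau\|\rho^\flat\|_w+\tau\|\rho\|_w\le\|\rho^0\|_w-\tau cMQ/2.\qquad\square$$

## 6. Conclusion

For random clouds on a grid with a mesh of sufficiently many wavelengths, one narrow band illumination images of order $\lambda^{-2}/\log(1/\lambda)$ scatterers stably by ℓ₁ minimization. The leading constant is determined by the rays that join the cloud to the array. With the best weights it is the smallest ratio of étendue to scatterer fraction over all parts of the window.

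The results are asymptotic, and we give no rate of convergence. They assume single scattering and independent uniform phases. The mesh required for recovery may grow as the threshold is approached. Above the threshold we prove instability, and we make no claim about equality-constrained minimization with perfectly exact data.

## Appendix A. Proofs of the propositions

We use the standard stationary and nonstationary phase estimates [10, section 7.7].

**Proof of Proposition 2.1:** The phase $\theta\cdot(y'-y)$ has two nondegenerate critical points on $\mathbb S$, which gives (a).

If $y-y'$ is horizontal, these points lie on the equator, away from the supports. The inner product is then at most $C(1+R|y-y'|)^{-3}$. By Schur's test, the Gram matrix of each horizontal layer of the grid has bounded norm. A ball of radius $r$ meets at most $C(1+rR)$ layers, which gives (b).

By (a), the Gram matrix of any $k$ grid points has norm at most $C\sum_{i\le k}i^{-1/3}\le Ck^{2/3}$. If all $k$ points satisfy the inequality in (c), then $k\tau^2\le Ck^{2/3}\|f\|^2$. $\square$

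**Proof of Proposition 2.2:** Directions $\theta'$ away from $\theta$ contribute $O(\lambda^\infty)$, by integration by parts in $v$. Near $\theta$, write $v=t\theta+u$ and $\theta'=p+\sqrt{1-|p|^2}\,\theta$, with $u,p\perp\theta$. The phase is

$$p\cdot u+t\big(\sqrt{1-|p|^2}-1\big).$$

For each $t$, its only critical point in $(u,p)$ is the origin. The Hessian there has determinant one and signature zero. Stationary phase in these four variables gives (3).

For (4), apply Poisson summation in $v$. The zero frequency gives the main term, by (3). Each $k\in H^{-1}\mathbb Z^3\setminus\{0\}$ contributes at most

$$CR^2\iint(1+\kappa|\theta'-\theta-k|)^{-4}d\theta\,d\theta'.$$

The image of $d\theta\,d\theta'$ under $\theta'-\theta$ has density $2\pi/|v|$ on $|v|<2$. These contributions therefore sum to at most $C_H\lambda$. $\square$

**Proof of Proposition 2.3:** By nonstationary phase, in which each integration by parts gains $R^{-\epsilon}$, we may replace $\chi$ by $\chi_0(t)$. Here $t$ is the cosine of the angle with $x-y$, and $\chi_0$ is a fixed smooth function equal to one near $1$ and zero near $-1$. With $r=|x-y|$,

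$$2\pi\int_{-1}^1\chi_0(t)e^{i\kappa rt}dt=\frac{2\pi e^{i\kappa r}}{i\kappa r}+O(\lambda^\infty).$$

This gives (5) and (6).

For (7), let $b_0(x)$ be the main term of (6), now considered on the whole plane $x_3=0$. Let

$$p(x)=\frac{4\pi}{i\lambda}\int\varphi(\theta)e^{-i\kappa\theta\cdot x}|\theta_3|\,d\theta.$$

Both are Schwartz functions with spectrum in the open disc of radius $\kappa$. Hence the normalized sums of $pb_0$ and $|p|^2$ over $\frac\lambda2\mathbb Z^2$ equal their integrals. Plancherel's theorem gives

$$\int pb_0\,dx=\int\varphi(\theta)\hat\rho(\kappa\theta)\,d\theta,\qquad\|p\|_{L^2}\le4\pi\|\varphi\|.$$

For $x\notin\mathcal A$, the directions of $\pm(x-j)$ stay a fixed distance from the support of $a(j,\cdot)$. There $p(x)=O(\lambda^\infty)(1+|x|)^{-3}\|d\|_1$, while $|b_0|\le CR\|\rho\|_1$. So we may restrict the sum to the array, replace $b_0$ by $A\rho$, and apply Cauchy–Schwarz. $\square$

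## References

[1] Bayati M, Lelarge M and Montanari A 2015 Universality in polytope phase transitions and message passing algorithms *Ann. Appl. Probab.* **25** 753–822

[2] Borcea L and Kocyigit I 2015 Resolution analysis of imaging with ℓ₁ optimization *SIAM J. Imaging Sci.* **8** 3015–3050

[3] Candès E and Plan Y 2009 Near-ideal model selection by ℓ₁ minimization *Ann. Statist.* **37** 2145–2177

[4] Candès E and Tao T 2005 Decoding by linear programming *IEEE Trans. Inform. Theory* **51** 4203–4215

[5] Chai A, Moscoso M and Papanicolaou G 2013 Robust imaging of localized scatterers using the singular value decomposition and ℓ₁ minimization *Inverse Problems* **29** 025016

[6] Chatterjee S 2009 Fluctuations of eigenvalues and second order Poincaré inequalities *Probab. Theory Related Fields* **143** 1–40

[7] Chrétien S and Darses S 2012 Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality *Statist. Probab. Lett.* **82** 1479–1487

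[8] Donoho D and Tanner J 2009 Counting faces of randomly projected polytopes when the projection radically lowers dimension *J. Amer. Math. Soc.* **22** 1–53

[9] Fannjiang A, Strohmer T and Yan P 2010 Compressed remote sensing of sparse objects *SIAM J. Imaging Sci.* **3** (arXiv:0904.3994)

[10] Hörmander L 1990 *The Analysis of Linear Partial Differential Operators I* 2nd edn (Springer)

[11] Hügel M, Rauhut H and Strohmer T 2014 Remote sensing via ℓ₁-minimization *Found. Comput. Math.* **14** 115–150

[12] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Springer)

[13] Maleki A, Anitori L, Yang Z and Baraniuk R 2013 Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP) *IEEE Trans. Inform. Theory* **59** 4290–4308

[14] Monajemi H, Jafarpour S, Gavish M, Stat 330/CME 362 Collaboration and Donoho D 2013 Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices *Proc. Natl Acad. Sci.* **110** 1181–1186

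[15] Moscoso M, Novikov A, Papanicolaou G and Tsogka C 2020 Imaging with highly incomplete and corrupted data *Inverse Problems* **36** 035010

[16] Skipetrov S E and Goetschy A 2011 Eigenvalue distributions of large Euclidean random matrices for waves in random media *J. Phys. A* **44** 065102

[17] Toraldo di Francia G 1969 Degrees of freedom of an image *J. Opt. Soc. Am.* **59** 799–804

[18] Tropp J 2008 On the conditioning of random subdictionaries *Appl. Comput. Harmon. Anal.* **25** 1–24

[19] Tropp J 2012 User-friendly tail bounds for sums of random matrices *Found. Comput. Math.* **12** 389–434

[20] A projection criterion for Gaussian phase transitions in basis pursuit, preprint arXiv:2612.44452
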